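\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}

\title{Dyadic Bellman Recalibration:\\ The Log-Score Price of Calibrating Every Quantile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Dyadic Bellman Recalibration (DBR), which adjusts a density forecaster online so that all of its quantiles are calibrated, at all times and on every outcome sequence. DBR solves a one-dimensional control problem at each node of a binary tree of quantile levels. We use it to determine how much accuracy such calibration must cost. If every coverage count is to stay within $D$ of its nominal value throughout $T$ rounds, the minimax log-score regret against the base forecaster is
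\[
\Theta\Bigl(\frac{T}{D^2}\log^3\frac{T}{D^2}\Bigr)\qquad\text{for }\ \log T\lesssim D\lesssim\sqrt T .
\]
Below this range calibration is impossible, and above it the regret is bounded. In particular, sublinear regret is achievable if and only if $D/\log^{3/2}T\to\infty$. The lower bound holds for randomized methods, even when the data are i.i.d.\ and the base forecast is correct. It rests on a small-ball estimate for the sequential empirical process that remains sharp down to the smallest feasible order of $D$.
\end{abstract}

\section{Introduction}

Forecasts of epidemics, weather and electricity demand are often issued as full distributions, since different users act on different quantiles. Two things are asked of such forecasts \citep{dawid84,gneiting07}. They should be calibrated: the outcome should fall below the $u$-quantile in a fraction $u$ of the rounds, for every $u$. They should also do well under a proper scoring rule, and for densities the standard rule is the log score. A forecaster can be made calibrated by correcting it in response to its past errors, but corrections distort forecasts that may have been right. This paper determines how much distortion is necessary.

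For one quantile level, feedback methods give calibration on arbitrary sequences \citep{gibbs21,angelopoulos23}. The cost of that guarantee has recently been studied in terms of training-conditional coverage \citep{gui26,liang26} and of prediction set size \citep{liu26price}. For binary outcomes, the trade-off between calibration and regret is studied by \citet{okoroafor23} and \citet{hu26}.

Less is known for whole distributions. \citet{deshpande23} and \citet{marx24} recalibrate distributional forecasts against an adversary, with vanishing average regret under bounded scores such as the CRPS on a bounded range. \citet{ding25} calibrate finitely many quantiles without crossings and bound the regret under the quantile loss. Further multi-level methods are given by \citet{ochoa26} and by \citet{liu26multi}, who also treat a continuum of levels. To our knowledge, the optimal trade-off between calibration at all levels and the log score has not been determined, and it was not known how well calibrated a forecaster with sublinear log-score regret can be.

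Our starting point is Bellman Conformal Inference (BCI) of \citet{yang24}. BCI chooses the nominal level of a prediction interval by dynamic programming. The state is a count of errors, the dynamics come from an i.i.d.\ working model for the probability integral transforms (PITs), and a safeguard keeps the method valid when that model is wrong. BCI handles one level, and its efficiency theory assumes a nearly calibrated base forecaster. We show that with the log score as the cost, the Bellman solution makes the planned cost an upper bound on \emph{every} path, so that efficiency no longer depends on the working model either. Moreover, the log score is additive over the nodes of a binary tree of levels. Running one controller per node gives our method, Dyadic Bellman Recalibration (DBR).

Our main result is that DBR is optimal up to a constant factor, including the cube of the logarithm in its regret. The regret of any calibrated method is at least $\log(1/\vol A)$, where $A$ is the set of calibrated PIT sequences, and most of the work lies in bounding this volume. The closest earlier result is the small-ball theorem for the Brownian sheet $W$ on the unit square, $-\log\P(\sup|W|\le\varepsilon)\asymp\varepsilon^{-2}\log^3(1/\varepsilon)$ \citep{bass88,talagrand94}. It corresponds to the limit in which $T/D^2$ stays fixed. We need $D$ as small as $\log T$, where the volume is $e^{-\Theta(T\log T)}$. We borrow the Riesz products of \citet{halasz81} and \citet{temlyakov95}, and Talagrand's use of mean-zero test functions at well-separated scales. Gaussian independence is replaced by martingales in the binary digits of the PITs.

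The algorithm also has familiar ingredients. Each controller is a Doob transform of a random walk, as in linearly solvable control \citep{todorov09} and the maximal procedure for clinical trials \citep{berger03}. Equalizing the log loss across paths goes back to \citet{shtarkov87}, and \citet{dwivedi19} balance dyadic intervals to reduce the discrepancy of a random sample.

\section{Setup}

Outcomes $Y_1,\dots,Y_T\in\mathbb R$ are revealed one at a time and may be chosen adversarially. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Forecasts and recalibration maps}

Before round $t$, a base forecaster announces a distribution function $F_t$ with a positive density $f_t$. It may use any available information. Its PIT is $\beta_t=F_t(Y_t)\in(0,1)$.

A \emph{wrapper} sees $F_t$ and the past, chooses a nondecreasing right-continuous map $H_t:(0,1)\to[0,1]$, and issues $G_t=H_t\circ F_t$. All choices are measurable. Every distribution function on the extended real line can be written in this way. The PIT of the issued forecast is
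\[
U_t=G_t(Y_t)=H_t(\beta_t).
\]
The quantiles of $G_t$ never cross, and $Y_t$ is below the $u$-quantile exactly when $U_t<u$.

Jumps of $H_t$ correspond to tied quantiles, and $H_t(0+)>0$ or $H_t(1-)<1$ to infinite quantiles. These play the role of the safeguard in BCI. Some safeguard is necessary: if $G_t$ is continuous with range $(0,1)$, an adversary who sees it can choose $U_t$ at will.

We score only the absolutely continuous part of $G_t$, so probability spent on safeguards counts as wasted. The issued density is $g_t=H_t'(F_t)f_t$, where $H_t'$ is the lower right derivative. The log-score regret is therefore
\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^T\log\frac{f_t(Y_t)}{g_t(Y_t)}=-\sum_{t=1}^T\log H_t'(\beta_t).
\end{equation}
This identity is standard in recalibration; see, for example, \citet{wu26}.

\subsection{Calibrating all levels}

For an integer $h\ge1$ let $\mathcal U_h=\{i2^{-h}:0\le i\le2^h\}$, and let $\mathcal U_\infty=[0,1]$. The calibration error at these levels is
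\begin{equation}\label{eq:cal}
\Cal_h=\max_{t\le T}\ \sup_{u\in\mathcal U_h}|K_t(u)|,\qquad
K_t(u)=\sum_{s\le t}\bigl(1\{U_s<u\}-u\bigr).
\end{equation}
If $\Cal_h\le D$, then on every window of $n$ consecutive rounds, each of these quantiles has empirical coverage within $2D/n$ of its level. Conversely, coverage within $D/n$ on all windows implies $\Cal_h\le D$. This is the form of guarantee that BCI gives at a single level.

We study the minimax regret
\[
\mathsf R_h(T,D)=\inf\bigl\{\sup\Reg:\ \text{the wrapper has }\Cal_h\le D\text{ on every sequence}\bigr\},
\]
where the supremum is over base forecasts and outcomes. It is nonincreasing in $D$. \citet{schmidt72} proved that every sequence $U_1,\dots,U_T$ has $\Cal_\infty\ge c\log T$, so calibration at all levels is infeasible for smaller $D$. Our results are stated in terms of
\begin{equation}\label{eq:lambda}
X=T/D^2,\qquad \lambda=\min\{h,\log_2X\}.
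\end{equation}

\section{Dyadic Bellman Recalibration}

\subsection{Calibrating the median as a control problem}

First take $h=1$. The wrapper chooses a nominal level $p$ and issues the base $p$-quantile as its median. To do so, it maps $[0,p)$ affinely onto $[0,\frac12)$ and $[p,1)$ affinely onto $[\frac12,1)$. The state $z$ is the number of past PITs in the left half minus the number in the right half. If $\beta_t<p$, then $z$ moves to $z+1$ and the regret increases by $\log(2p)$. Otherwise $z$ moves to $z-1$ and the regret increases by $\log(2(1-p))$.

Fix an integer $B\ge1$ and require $|z|\le B$. In the spirit of BCI, we plan as though the future $\beta_t$ were i.i.d.\ uniform. Let $\Phi_n^B(z)$ be the cost-to-go with $n$ rounds left. It is infinite for $|z|>B$. For $|z|\le B$ we have $\Phi_0^B(z)=0$ and
\begin{equation}\label{eq:bellman}
\Phi_n^B(z)=\min_{p\in[0,1]}\Bigl\{p\bigl[\log(2p)+\Phi_{n-1}^B(z+1)\bigr]+(1-p)\bigl[\log(2(1-p))+\Phi_{n-1}^B(z-1)\bigr]\Bigr\},
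\end{equation}
where a move of probability zero contributes nothing.

\subsection{Solving the control problem via dynamic programming}

Let $V_n^B(z)$ be the probability that a simple random walk started at $z$ lies in $[-B,B]$ at times $0,\dots,n$. It vanishes for $|z|>B$. For $|z|\le B$ it is positive, with $V_0^B(z)=1$ and
\begin{equation}\label{eq:V}
V_n^B(z)=\tfrac12V_{n-1}^B(z+1)+\tfrac12V_{n-1}^B(z-1).
\end{equation}

\begin{proposition}\label{prop:bellman}
We have $\Phi_n^B=-\log V_n^B\ge0$. For $n\ge1$ and $|z|\le B$, the minimizer in \eqref{eq:bellman} is
\[
p_n^B(z)=\frac{V_{n-1}^B(z+1)}{2V_n^B(z)}.
\]
Under this choice, the following hold.
\begin{enumerate}
\item[(a)] Every move $z\to z'$ of positive probability has $|z'|\le B$.
\item[(b)] Such a move increases the regret by exactly $\Phi_n^B(z)-\Phi_{n-1}^B(z')$.
\item[(c)] $\Phi_n^B(0)\le\min\{3n/B^2,\ 9n^2/B^4\}$.
\end{enumerate}
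\end{proposition}

We prove this in Appendix~\ref{app:bellman}. A move of probability zero corresponds to an empty interval of values of $\beta_t$, so no outcome can cause it. Thus (a) gives validity on every sequence. By (b), the regret telescopes on every sequence as well.

\subsection{DBR update rule}

Assume $\lambda\ge1$ and $D\ge2^{10}\lambda$. Define the depth $d$, and the bands $B_b$ and visit budgets $N_b$ for $0\le b<d$, by
\begin{equation}\label{eq:params}
d=\min\{h,\lceil\log_2(2T/D)\rceil\},\qquad
B_b=\Bigl\lfloor\frac{D\lambda}{2(\lambda+b)^2}\Bigr\rfloor,\qquad
N_b=\lfloor2T2^{-b}\rfloor .
\end{equation}
A \emph{node} of depth $b$ is a dyadic interval $J=[i2^{-b},(i+1)2^{-b})\subseteq[0,1)$, and its children are its two halves. Nodes of depth $d$ are \emph{leaves}. Every node of smaller depth stores the number $n_J$ of past PITs in $J$, and the difference $z_J$ between the numbers in its left and right halves. All counts start at zero. Algorithm~\ref{alg:dbr} gives one round.

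\begin{algorithm}[ht]
\caption{Dyadic Bellman Recalibration at time $t$}\label{alg:dbr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} base forecast $F_t$; counts $(n_J,z_J)$; parameters \eqref{eq:params}.
\STATE \textbf{Step 1:} Give the root weight $1$. A node $J$ of depth $b<d$ and weight $w>0$ gives weights $pw$ and $(1-p)w$ to its left and right children, where $p=p^{B_b}_{N_b-n_J}(z_J)$. Descendants of a node of weight $0$ have weight $0$.
\STATE \textbf{Step 2:} Cut $[0,1)$ into consecutive half-open intervals whose lengths are the leaf weights, in order. Let $H_t$ map each nonempty interval affinely and increasingly onto its leaf.
\STATE \textbf{Output:} $G_t=H_t\circ F_t$. After observing $Y_t$, update the counts of the nodes containing $U_t$.
\end{algorithmic}
\end{algorithm}

The tables \eqref{eq:V} are computed once, in $O(TD)$ arithmetic operations. After that, evaluating $H_t$ or its inverse at a point, or updating the counts, visits one path of the tree and takes $O(\log T)$ operations.

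\subsection{Validity theory of DBR}

The first guarantee needs no assumption on the data or on the quality of the base forecaster. It is proved in Appendix~\ref{app:validity}.

\begin{theorem}\label{thm:validity}
Let $\lambda\ge1$ and $D\ge2^{10}\lambda$. Then Algorithm~\ref{alg:dbr} is well defined for $t\le T$, and $\Cal_h\le D$ on every sequence of base forecasts and outcomes.
\end{theorem}

\subsection{Efficiency theory of DBR}

The regret bound holds in the same generality. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\lambda\ge1$ and $D\ge2^{10}\lambda$. On every sequence, the regret of DBR after any number $t\le T$ of rounds is at most $CT\lambda^3/D^2$.
\end{theorem}

The cube arises as follows. About $\lambda$ depths of the tree need active control, each receives a band of order $D/\lambda$, and each costs of order $T/(D/\lambda)^2$. Dividing the tolerance in this way ignores any cancellation between depths, so one might expect a joint controller to do better. It cannot, and the reason is that calibrated sequences are very rare. Write
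\[
A=\{(U_1,\dots,U_T)\in[0,1]^T:\ \Cal_h\le D\}.
\]

\begin{theorem}\label{thm:volume}
If $\lambda\le D\le\sqrt T/C$, then $\vol A\le\exp(-cT\lambda^3/D^2)$.
\end{theorem}

The proof occupies Appendix~\ref{app:volume}. A change of variables, carried out in Appendix~\ref{app:lower}, turns it into a bound for all wrappers.

\begin{theorem}\label{thm:lower}
Let $\lambda\le D\le\sqrt T/C$. Suppose the $Y_t$ are i.i.d.\ with distribution function $F$, and $F_t=F$ for all $t$. Then every wrapper, possibly randomized, satisfies
\[
\E\,\Reg\ \ge\ c\,\P(\Cal_h\le D)\,\frac{T\lambda^3}{D^2}-\log2 .
\]
\end{theorem}

Thus it does not help to require calibration only with probability $1/2$, or only on well-specified data. Combining Theorems~\ref{thm:validity}, \ref{thm:upper} and~\ref{thm:lower}, with $C$ large enough to absorb $\log 2$, gives the minimax rate.

\begin{corollary}\label{cor:main}
For all $h\in\{1,2,\dots,\infty\}$ and $C\lambda\le D\le\sqrt T/C$,
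\[
\mathsf R_h(T,D)\asymp\frac{T}{D^2}\,\min\Bigl\{h,\ \log_2\frac T{D^2}\Bigr\}^3 .
\]
\end{corollary}

\section{Consequences}

Table~\ref{tab:rates} lists several points on the trade-off for calibration at all levels.

\begin{table}[ht]
\centering
\caption{Order of the minimax regret $\mathsf R_\infty(T,D)$. The exponent $a\in(0,\frac12)$ is fixed.}\label{tab:rates}
\begin{tabular}{lccccc}
\toprule
Tolerance $D$ & $c\log T$ & $C\log T$ & $\log^{3/2}T$ & $T^a$ & $\sqrt T$\\
\midrule
Regret & infeasible & $T\log T$ & $T$ & $T^{1-2a}\log^3T$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The threshold for no regret.} We have $\mathsf R_\infty(T,D_T)=o(T)$ if and only if $D_T/\log^{3/2}T\to\infty$. For sufficiency, apply Corollary~\ref{cor:main} with $D=\min\{D_T,T^{1/4}\}$. For necessity, suppose $D_T\le\kappa\log^{3/2}T$ along a subsequence. The corollary with $D=\kappa\log^{3/2}T$ then gives regret at least $cT/\kappa^2$ for large $T$. So between $\log T$ and $\log^{3/2}T$, calibration is feasible, but only by making a correct forecast worse by a nonvanishing amount per round.

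\textbf{Finitely many levels.} On a grid of $q=2^h\le T/D^2$ equally spaced levels, and in the range of Corollary~\ref{cor:main}, the regret is of order $T\log^3q/D^2$. Calibrating $q$ levels thus costs a factor of order $\log^3q$ more than calibrating the median.

\textbf{Competing with a model class.} Consider a class of joint densities on $\mathbb R^T$ with pointwise supremum $\bar p$, and let $S=\log\int\bar p<\infty$. Without calibration, the minimax regret against the class is $S$ \citep{shtarkov87}. Suppose $e^{-S}\bar p$ has positive conditional densities, and use them as base forecasts. On every sequence, the regret against the class is then $S+\Reg$. The minimax regret with calibration is therefore $S+\mathsf R_h(T,D)$, so the costs of learning and of calibration add.

\textbf{Unknown horizon.} Fix $a\in(0,\frac12)$. Restart DBR on epochs of length $2^i$ with tolerance $2^{ai}$, leaving the first few epochs uncorrected. Summing over epochs gives calibration error $O(t^a)$ and regret $O(t^{1-2a}\log^3t)$ at all times $t$, with constants depending on $a$. This is the optimal order.

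\begin{remark}
The atoms of $G_t$ can be removed by randomization. Feed DBR the value $(1-1/T)\beta_t+\xi_t/T$, where $\xi_t$ is a fresh uniform variable that the adversary does not see before choosing $Y_t$. Replace each of the at most $T$ jumps of $H_t$ by a ramp of width $\delta/T^3$. With probability at least $1-\delta$ no ramp is ever hit. On that event both guarantees hold, with the regret bound increased by at most $2$. If the outcomes lie in a known bounded interval, the mass at infinity can be spread just outside it, and the forecasts become ordinary densities.
\end{remark}

\section{Conclusion}

We have determined, up to absolute constants, the log-score regret needed to keep all quantiles of a forecast calibrated at all times. The optimum is attained by running a Bellman controller for an error count at each node of a dyadic tree. The result concerns real-valued outcomes and calibration without conditioning on covariates. We have not identified the leading constant, and the constants in our proofs are not optimized.

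\appendix

\section{Proof of Proposition~\ref{prop:bellman}}\label{app:bellman}

We omit the superscript $B$. The identity $\Phi_n=-\log V_n$ holds for $n=0$. If it holds for $n-1$, then by \eqref{eq:V} the objective in \eqref{eq:bellman} equals
\[
p\log\frac{p}{p_n(z)}+(1-p)\log\frac{1-p}{1-p_n(z)}-\log V_n(z).
\]
The first two terms form a Kullback--Leibler divergence. So the minimizer is $p_n(z)$ and the minimum is $-\log V_n(z)$.

The move $z\to z'$ has probability $V_{n-1}(z')/(2V_n(z))$. This is positive only if $|z'|\le B$, which is (a). The move costs the logarithm of twice its probability, which is (b).

For (c), let $\theta=\pi/(2B+2)\le\pi/4$ and $x=n/B^2$. The function $\cos(\theta z)$ is at most $1$ and vanishes at $|z|=B+1$. Its average over $z\pm1$ is $\cos\theta\cos(\theta z)$. By induction, $V_n(z)\ge\cos^n(\theta)\cos(\theta z)$ for $|z|\le B+1$. Since $-\log\cos\theta\le\theta^2$ on $[0,\pi/4]$, we get $\Phi_n(0)\le n\theta^2\le3x$. If $x\ge1/3$, this is at most $9x^2$. If $x<1/3$, Doob's maximal inequality for the fourth power of the walk gives $1-V_n(0)\le3x^2\le1/3$, and again $\Phi_n(0)\le9x^2$. \qed

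\section{Proof of Theorem~\ref{thm:validity}}\label{app:validity}

\textbf{Parameters.} We first check that $D\lambda\ge2(\lambda+b)^2$ for $b<d$. If $\lambda=h$, then $b<\lambda$ and $D\ge8\lambda$ suffices. Otherwise $b<\log_2(2T/D)=\lambda+\log_2(2D)$, so
\[
2(\lambda+b)^2\le16\lambda^2+4\log_2^2(2D)\le D\lambda ,
\]
because $D\ge2^{10}\lambda$ implies $D\ge32\lambda$ and $D\ge8\log_2^2(2D)$. Using also $\sum_{b\ge0}(\lambda+b)^{-2}\le2/\lambda$, we obtain, for $b<d$,
\begin{equation}\label{eq:bands}
B_b\ge\max\Bigl\{1,\frac{D\lambda}{4(\lambda+b)^2}\Bigr\},\qquad
\sum_{b'<d}B_{b'}\le D,\qquad
B_b\le B_0\le\frac D2\le T2^{-b}.
\end{equation}

\textbf{The bands are maintained.} Suppose that before round $t\le T$, every node of depth $b<d$ has $|z_J|\le B_b$. We show by induction on $b$ that a node $J$ of depth $b<d$ with positive weight has $N_b-n_J\ge1$, so that its split is defined.

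Consider the counts that would result if $U_t$ fell in $J$. The moves at all strict ancestors of $J$ have positive probability, so by Proposition~\ref{prop:bellman}(a) these ancestors would remain in their bands. A child of such an ancestor with count $n$ has count at most $(n+B_0)/2$. The root has count at most $T$. Descending from the root gives
\[
n_J+1\le T2^{-b}+B_0\le2T2^{-b},
\]
as required. Hence $H_t$ is defined. The actual $U_t$ lies in a leaf of positive weight, so all nodes remain in their bands after round $t$.

\textbf{Calibration.} Since $U_s\in[0,1)$, we have $K_t(0)=K_t(1)=0$. For a node $J=[a,a')$ of depth $b<d$, with $z_J$ taken after round $t$,
\[
K_t\Bigl(\frac{a+a'}2\Bigr)=\frac{K_t(a)+K_t(a')}2+\frac{z_J}2 .
\]
Induction on the depth gives $|K_t|\le\frac12\sum_{b<d}B_b\le D/2$ on $\mathcal U_d$. If $d=h$, we are done. Otherwise $T2^{-d}\le D/2$, and for $u$ in a leaf $[a,a')$,
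\[
K_t(a)-T2^{-d}\le K_t(u)\le K_t(a')+T2^{-d}.
\]
Hence $|K_t(u)|\le D$ for all $u$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $U_t$ lies in a leaf of weight $w$, then $H_t'(\beta_t)=2^{-d}/w$. The weight $w$ is the product of the probabilities $p$ of the $d$ moves on the path to that leaf. So the regret in round $t$ is the sum of $\log(2p)$ over these moves.

Group these terms by node. By Proposition~\ref{prop:bellman}(b), the terms of a node $J$ of depth $b$ telescope to
\[
\Phi^{B_b}_{N_b}(0)-\Phi^{B_b}_{N_b-n_J}(z_J)\le\Phi^{B_b}_{N_b}(0).
\]
By Proposition~\ref{prop:bellman}(c) and \eqref{eq:bands}, the regret at any time is at most
\[
\sum_{b<d}2^b\min\{3x_b,9x_b^2\},\qquad
x_b=\frac{N_b}{B_b^2}\le32\,X2^{-b}\,\frac{(\lambda+b)^4}{\lambda^2}.
\]
There are at most $3\lambda$ indices $b\le2\lambda$, and for each of them $2^bx_b\le CX\lambda^2$. An index $b>2\lambda$ occurs only if $\lambda=\log_2X$, because $b<h$. For such $b$ we have $X\le2^{b/2}$, and therefore
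\[
2^bx_b^2\le CX^22^{-b}b^8\le CX2^{-b/2}b^8 .
\]
These terms sum to at most $CX$. The total is at most $CX\lambda^3$. \qed

\section{Proof of Theorem~\ref{thm:volume}}\label{app:volume}

In this section $U_1,\dots,U_T$ are i.i.d.\ uniform, so $\vol A=\P(A)$. We consider about $X\lambda^3$ rectangles in the plane of times and levels, all of the same area. On $A$, a constant fraction of them contain many points. With overwhelming probability, a constant fraction of those show a fluctuation of typical size. A Riesz product then adds these fluctuations across shapes and produces an error larger than $D$.

\subsection{Notation}

\textbf{Scales.} Fix an absolute integer $r\ge7$ such that
\begin{equation}\label{eq:r}
\sum_{\substack{j\ge0,\ l\ge1\\(j,l)\ne(0,1)}}8\sqrt l\;2^{\,j-jr/2-(l-1)r}\le2^{-13}.
\end{equation}
This is possible because the sum tends to zero as $r\to\infty$. Let $n$ be the largest power of two not exceeding $T$; we use only $U_1,\dots,U_n$. Let $m$ be the smallest power of two with $m\ge(2^{19}rD/\lambda)^2$, and define $k$ by $2^k=n/m$. Then $2^k\ge cX\lambda^2$. By assumption $X$ exceeds a large constant, so $2^k\ge\sqrt X$ and $k\ge\lambda/2$. Put
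\[
\cB=\{0,r,2r,\dots\}\cap[0,\min\{k,h-1\}],\qquad L=|\cB|,\qquad M=L2^k .
\]
Then $L\ge\lambda/(2r)$. Since also $D\ge\lambda$,
\begin{equation}\label{eq:scales}
m\ge2^{10},\qquad L\sqrt m\ge2^{18}D,\qquad M\ge cX\lambda^3 .
\end{equation}

\textbf{Rectangles.} A product $R=I\times J$ of dyadic intervals has \emph{shape} $(a,b)$ if $|I|=2^{-a}$ and $|J|=2^{-b}$. For $j\ge0$, let $\mathcal R_j$ consist of all rectangles of the shapes $(k-b,\,b+jr)$, $b\in\cB$. It has $M2^{jr}$ members, and each satisfies $n|R|=m2^{-jr}$.

\textbf{The error function.} Let $x_s=(s-\frac12)/n$. Let $\cG_i$ be the $\sigma$-algebra generated by the first $\min\{i,h\}$ binary digits of all the $U_s$, and let $\cG_\infty$ be generated by all the $\cG_i$. On $[0,1)^2$ define
\[
K(x,u)=\sum_{s=1}^n1\{x_s\le x\}\bigl(\P(U_s<u\mid\cG_\infty)-u\bigr).
\]
For $h=\infty$, $K(x,\cdot)$ is one of the functions $K_t$ in \eqref{eq:cal}. For finite $h$, it is the piecewise linear interpolant of $K_t$ on $\mathcal U_h$. In both cases $\|K\|_\infty\le D$ on $A$.

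\textbf{Test functions.} For a dyadic interval $J$, we use four functions that vanish outside $J$.
\begin{itemize}
\item $v^1_J$ takes the values $-1,+1$ on the two halves of $J$.
\item $v^2_J$ takes the values $-1,+1,+1,-1$ on the four quarters of $J$.
\item $\tau_J(y)=\frac2{|J|}\int_y^1v_J^1$ is the tent of height $1$ on $J$.
\item $\psi_J(y)=\frac4{|J|}\int_y^1v_J^2$ is the tent of height $1$ on the left half of $J$ minus the tent of height $1$ on the right half. It has integral zero and Lipschitz constant $4/|J|$.
\end{itemize}
For $e\in\{1,2\}$ and $R=I\times J$, let $\gamma^e_R=|R|^{-1}\iint K(x,u)\,v^1_I(x)\,v^e_J(u)\,dx\,du$. We have $\int u\,v^1_J(u)\,du=|J|^2/4$ and $\int u\,v^2_J(u)\,du=0$. For $R\in\mathcal R_j$, the integer $n|I|$ is even, so $\sum_s\tau_I(x_s)=n|I|/2$. Therefore
\begin{align}
4\gamma^1_R&=\sum_s\tau_I(x_s)\,\E[\tau_J(U_s)\mid\cG_\infty]-\frac{n|R|}4,\label{eq:c1}\\
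8\gamma^2_R&=\sum_s\tau_I(x_s)\,\E[\psi_J(U_s)\mid\cG_\infty].\label{eq:c2}
\end{align}

\textbf{Blocks of digits.} For $J$ of depth $b$ and $l\ge1$, let
\[
\psi^{(l)}_J(U_s)=\E[\psi_J(U_s)\mid\cG_{b+lr}]-\E[\psi_J(U_s)\mid\cG_{b+(l-1)r}].
\]
Since $\E[\psi_J(U_s)\mid\cG_b]=0$, these terms sum to $\E[\psi_J(U_s)\mid\cG_\infty]$. They vanish identically when $b+(l-1)r\ge h$. In all cases they vanish for $U_s\notin J$, and by the Lipschitz property
\begin{equation}\label{eq:eta}
|\psi_J^{(1)}|\le1,\qquad|\psi_J^{(l)}|\le\eta_l:=4\cdot2^{-(l-1)r}.
\end{equation}
Finally, put
\[
Z_R^{(l)}=\sum_s\tau_I(x_s)\,\psi^{(l)}_J(U_s),\qquad
S_{j,l}=\sum_{R\in\mathcal R_j}|R|\,|Z_R^{(l)}|.
\]
By \eqref{eq:c2}, $8\gamma_R^2=\sum_{l\ge1}Z_R^{(l)}$.

\subsection{Lemmas}

The first lemma is the Riesz product argument of \citet{halasz81}, in the form we need.

\begin{lemma}\label{lem:riesz}
For $e\in\{1,2\}$,
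\[
\sum_{R\in\mathcal R_0}|R|\,|\gamma_R^e|\le2\|K\|_\infty+\sum_{j\ge1}2^{j-1}\sum_{R\in\mathcal R_j}|R|\,|\gamma_R^e| .
\]
\end{lemma}

\begin{proof}
A \emph{sign function} of shape $(a,b)$ is a sum $\sum_R\pm v_I^1(x)v_J^e(u)$ over all rectangles of that shape. It takes values $\pm1$ and has integral zero. Its inner product with $K$ is at most $\sum_R|R||\gamma_R^e|$ in absolute value. For $b\in\cB$, let $f_b$ be a sign function of shape $(k-b,b)$ whose inner product with $K$ equals this bound.

Let $b_1<\dots<b_i$ belong to $\cB$. Then $f_{b_1}\cdots f_{b_i}$ is a sign function of shape $(k-b_1,b_i)$. To see this, fix a rectangle $I\times J$ of that shape. On it, the $x$-factor of $f_{b_1}$ is $v_I^1$, and the other $x$-factors are constant. The $u$-factor of $f_{b_i}$ is $v_J^e$, and the other $u$-factors are constant because $r\ge2$.

It follows that $\Psi=\prod_{b\in\cB}(1+f_b)$ is nonnegative with integral $1$. So $\|\Psi-1\|_1\le2$ and $\langle K,\Psi-1\rangle\le2\|K\|_\infty$. Now expand $\Psi-1$. The linear terms contribute the left side of the lemma. Exactly $2^{j-1}$ products have smallest index $b$ and largest index $b+jr$, and each is a sign function of shape $(k-b,b+jr)$.
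\end{proof}

Call $R=I\times J\in\mathcal R_0$ \emph{rich} if $\sum_{s:\,U_s\in J}\tau_I(x_s)^2\ge m/256$. The next lemma is deterministic.

\begin{lemma}\label{lem:rich}
On $A$, at least $M/2$ rectangles of $\mathcal R_0$ are rich.
\end{lemma}

\begin{proof}
The sums in \eqref{eq:c1} are nonnegative. Over all rectangles of one shape, they add up to at most $n/2$. So the average of $|4\gamma^1_R|$ over one shape is at most $n|R|$, and $\sum_{R\in\mathcal R_j}|R||4\gamma_R^1|\le Lm2^{-jr}$. On $A$, Lemma~\ref{lem:riesz}, \eqref{eq:scales} and $r\ge7$ give
\[
\sum_{R\in\mathcal R_0}|R|\,|4\gamma_R^1|\le8D+2^{1-r}Lm\le\frac{Lm}{32}.
\]
Since $|R|=L/M$, the average of $|4\gamma_R^1|$ over $\mathcal R_0$ is at most $m/32$. By Markov's inequality, at most $M/4$ rectangles have $|4\gamma_R^1|\ge m/8$. The average number of points $(x_s,U_s)$ in a rectangle of $\mathcal R_0$ is $m$, so at most $M/4$ rectangles contain more than $4m$ points.

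Let $R$ be in neither group. The depth of $J$ is less than $h$, so $\E[\tau_J(U_s)\mid\cG_\infty]\le1\{U_s\in J\}$. Then \eqref{eq:c1} gives $\sum_{s:\,U_s\in J}\tau_I(x_s)\ge m/8$. This sum has at most $4m$ nonzero terms. By Cauchy--Schwarz, the sum of their squares is at least $(m/8)^2/(4m)=m/256$.
\end{proof}

Next we show that rich rectangles are very unlikely to be almost all balanced.

\begin{lemma}\label{lem:anti}
$\P\bigl(A\cap\{S_{0,1}<2^{-12}L\sqrt m\}\bigr)\le e^{-M/64}$.
\end{lemma}

\begin{proof}
Call $R\in\mathcal R_0$ \emph{active} if $|Z_R^{(1)}|\ge\sqrt m/64$. Fix $b\in\cB$ and consider the rectangles of shape $(k-b,b)$. Since $b<h$, the $\sigma$-algebra $\cG_b$ determines which points lie in each of them, and hence which are rich. The $\sigma$-algebra $\cG_{b+r}$ determines which are active.

Condition on $\cG_b$. The variables $Z_R^{(1)}$ involve disjoint sets of points, so they are independent. Each is a sum of independent centered terms bounded by $1$. For $U_s\in J$ we have $\E[\psi^{(1)}_J(U_s)\mid\cG_{b+1}]=\pm\frac12$, because $b+1\le h$. Thus $\psi_J^{(1)}(U_s)$ has conditional variance at least $\frac14$.

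If $R$ is rich, $Z_R^{(1)}$ therefore has conditional variance $\sigma^2\ge m/1024\ge1$. Its conditional fourth moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. The Paley--Zygmund inequality gives
\[
\P(R\text{ is active}\mid\cG_b)\ge\P\bigl(|Z_R^{(1)}|\ge\sigma/2\mid\cG_b\bigr)\ge\frac9{64}>\frac18 .
\]
Hence $\E[e^{-1\{R\text{ active}\}}\mid\cG_b]\le1-(1-e^{-1})/8\le e^{-1/16}$ for rich $R$.

Let $N_{\rm rich}$ and $N_{\rm act}$ count the rich and active rectangles in $\mathcal R_0$. Consecutive elements of $\cB$ differ by $r$, so conditioning successively on $\cG_b$, from the largest $b\in\cB$ to the smallest, yields
\[
\E\exp\bigl(N_{\rm rich}/16-N_{\rm act}\bigr)\le1 .
\]
By Lemma~\ref{lem:rich} and Markov's inequality, $\P(A\cap\{N_{\rm act}<M/64\})\le e^{-M/32+M/64}$. Finally, $N_{\rm act}\ge M/64$ implies $S_{0,1}\ge\frac LM\cdot\frac M{64}\cdot\frac{\sqrt m}{64}$.
\end{proof}

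The last lemma controls the smaller rectangles and the later digits.

\begin{lemma}\label{lem:tails}
With probability at least $1-3e^{-M}$, for all $j\ge0$ and $l\ge1$,
\[
S_{j,l}\le2\eta_l\sqrt l\;2^{-jr/2}\,L\sqrt m .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $l$, and write $M_j=M2^{jr}$. For fixed signs $(\epsilon_R)_{R\in\mathcal R_j}$,
\[
\sum_{R\in\mathcal R_j}\epsilon_RZ_R^{(l)}=\sum_{s=1}^n\sum_{b\in\cB}\Delta_{s,b},\qquad
\Delta_{s,b}=\sum_{R\text{ of shape }(k-b,\,b+jr)}\epsilon_R\,\tau_I(x_s)\,\psi_J^{(l)}(U_s).
\]
At most one rectangle contributes to $\Delta_{s,b}$, so $|\Delta_{s,b}|\le\eta_l$. The variable $\Delta_{s,b}$ is a function of $U_s$, is measurable with respect to $\cG_{b+(j+l)r}$, and has mean zero given $\cG_{b+(j+l-1)r}$. So for each $s$, $(\Delta_{s,b})_{b\in\cB}$ is a martingale difference sequence, and these sequences are independent across $s$. The Azuma--Hoeffding inequality for the $nL$ terms gives
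\[
\P\Bigl(\sum_R\epsilon_RZ_R^{(l)}>2\eta_l\sqrt{l\,nLM_j}\Bigr)\le e^{-2lM_j}.
\]
A union bound over the $2^{M_j}$ choices of signs shows that $\sum_R|Z_R^{(l)}|\le2\eta_l\sqrt{l\,nLM_j}$, except with probability $e^{-lM_j}$. Multiplying by $|R|=L/M_j$ and using $nL/M_j=m2^{-jr}$ gives the stated bound. Since $lM_j\ge(l+j)M$, the failure probabilities sum to at most $e^{-M}(1-e^{-1})^{-2}\le3e^{-M}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume}}

Apply Lemma~\ref{lem:riesz} with $e=2$, and substitute $8\gamma_R^2=\sum_lZ_R^{(l)}$. By the triangle inequality, on $A$,
\[
S_{0,1}\le16D+\sum_{(j,l)\ne(0,1)}2^jS_{j,l}.
\]
By \eqref{eq:scales}, $16D\le2^{-14}L\sqrt m$. On the event of Lemma~\ref{lem:tails}, \eqref{eq:r} and \eqref{eq:eta} bound the sum by $2^{-13}L\sqrt m$. So on the intersection of that event with $A$, we have $S_{0,1}<2^{-12}L\sqrt m$. Lemma~\ref{lem:anti} now gives
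\[
\P(A)\le3e^{-M}+e^{-M/64}\le4e^{-M/64}.
\]
Since $M\ge cX\lambda^3$ and $X$ exceeds a large constant, this is at most $\exp(-cX\lambda^3)$ for a smaller $c$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $H:(0,1)\to[0,1]$ be nondecreasing. The preimage of an interval $E$ is an interval on which $H$ increases by at most $|E|$, so $\int1\{H\in E\}H'\le|E|$. Covering by intervals extends this to all Borel sets. Therefore
\begin{equation}\label{eq:cov}
\int_0^1\varphi(H(\beta))\,H'(\beta)\,d\beta\le\int_0^1\varphi(u)\,du\qquad\text{for all Borel }\varphi\ge0 .
\end{equation}

Condition on the wrapper's random seed. Under the assumptions of the theorem, the $\beta_t$ are i.i.d.\ uniform, and $H_t$ is determined by the past. For a Borel set $E\subseteq[0,1]^T$, let $\varphi_t(u_1,\dots,u_t)$ be the integral of $1_E$ over the last $T-t$ coordinates. By \eqref{eq:cov},
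\[
\varphi_t(U_1,\dots,U_t)\prod_{s\le t}H_s'(\beta_s)
\]
is a nonnegative supermartingale starting at $\vol E$. In view of \eqref{eq:regret}, taking $E=A$ and $E=[0,1]^T$ and averaging over the seed gives
\[
\E\bigl[e^{-\Reg}\,1\{\Cal_h\le D\}\bigr]\le\vol A,\qquad \E\,e^{-\Reg}\le1 .
\]
In particular, the negative part of $\Reg$ is integrable.

Let $q=\P(\Cal_h\le D)$. Apply Jensen's inequality conditionally on this event and on its complement, omitting either term if its probability is zero. This yields
\[
\E\,\Reg\ge q\log\frac q{\vol A}+(1-q)\log(1-q)\ge q\log\frac1{\vol A}-\log2 .
\]
Theorem~\ref{thm:volume} completes the proof. \qed

\end{document}
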